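# Feasibility versus solvability of monotone tensor complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Sun and Luan proved that a tensor complementarity problem whose mapping is monotone on the nonnegative orthant is solvable for every right-hand side if it is feasible for every right-hand side. We determine what remains of this implication when the right-hand side runs through an affine family. Fix an order $m\ge3$ and leave the dimension unrestricted. Two sets $S,T\subseteq\mathbb R^k$ are the solvable and the feasible parameter sets of such a family if and only if they are semialgebraic, $S\subseteq T$, and $S$ is closed in the relative interior of each face of some polyhedron containing $T$. For fixed $m\ge3$ and rational tensors promised to be monotone, we show that feasibility is $\exists\mathbb R$-complete, whereas solvability lies in $\exists\mathbb R\cap\forall\mathbb R$ and is PosSLP-hard. Deciding whether feasibility implies solvability for such a tensor is $\forall\mathbb R$-complete. The implication holds for all monotone tensors of order $m$ and dimension $n$ exactly when $m=2$ or $n\le2$.

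**Keywords** tensor complementarity problem, monotone, feasibility, semialgebraic set, existential theory of the reals

**MSC(2020)** 90C33, 14P10, 68Q17

## 1 Introduction

Given a real tensor $\mathcal A$ of order $m$ and dimension $n$ and a vector $q\in\mathbb R^n$, the tensor complementarity problem $\mathrm{TCP}(\mathcal A,q)$ asks for a point $x$ with
$$x\ge0,\qquad \mathcal Ax^{m-1}+q\ge0,\qquad x^{\rm T}(\mathcal Ax^{m-1}+q)=0.$$
It is *feasible* if the two inequalities can be satisfied. We refer to [9] for a survey. We call $\mathcal A$ *monotone* if $x\mapsto\mathcal Ax^{m-1}$ is monotone on $\mathbb R^n_+$. These are the strictly positive semidefinite tensors on $\mathbb R^n_+$ of Zhang, Sun and Luan [20].

A feasible monotone linear complementarity problem is solvable [5, Theorem 3.1.2]. For continuous monotone mappings, Moré [14] showed that strict feasibility suffices, and Megiddo [12] showed by a nonhomogeneous example that feasibility does not. Zhang, Sun and Luan asked what happens for TCPs. They proved that if a monotone TCP is feasible for *every* $q$, then its solution set is nonempty and compact for every $q$ [20, Lemma 3.6 and Theorem 3.8].

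The closest result for an individual $q$ is due to Gowda [7, Corollary 7.3] and goes back to Gowda and Pang [8]. For a copositive tensor, it gives solvability in the interior of the dual cone of the solution set of $\mathrm{TCP}(\mathcal A,0)$. It reaches the boundary of that cone if the set of solvable right-hand sides is closed, which can fail for general tensors [7, Section 8].

These results leave open how feasibility and solvability are related on that boundary. One might hope that monotonicity and homogeneity together force them to agree, or at least that the tensors for which they agree are easy to recognize. We show that they can disagree in an almost arbitrary way, and we find the exact restriction. Our contributions are the following.

- For each $m\ge3$, with $n$ unrestricted, we characterize the pairs $(S,T)$ of solvable and feasible parameter sets of monotone problems $\mathrm{TCP}(\mathcal A,q(t))$ with $q(t)$ affine in $t\in\mathbb R^k$. They are the semialgebraic pairs $S\subseteq T$ such that $S$ is closed in the relative interior of each face of some polyhedron containing $T$ (Theorem 5.5). In particular, a family that is feasible for all $t$ can be solvable on any prescribed closed semialgebraic set and nowhere else.
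- For fixed $m\ge3$ and rational monotone tensors, feasibility is $\exists\mathbb R$-complete, while solvability is in $\exists\mathbb R\cap\forall\mathbb R$ and is PosSLP-hard (Theorems 6.2 and 6.3). Thus feasibility is the strictly harder question under many-one reductions, unless $\exists\mathbb R=\forall\mathbb R$.
- Feasibility implies solvability for all monotone tensors of order $m$ and dimension $n$ if and only if $m=2$ or $n\le2$ (Theorem 3.4). For fixed $m\ge3$, recognizing the monotone tensors for which the implication holds is $\forall\mathbb R$-complete (Theorem 6.5).

The sufficiency part of the first result is a universality theorem in the tradition of Mnëv [13] and Datta [6]. Solution sets of monotone problems are convex, so here the universality appears in the dependence on $q$. The bounds for solvability parallel those of Ramana [16] and of Tarasov and Vyalyi [19] for semidefinite feasibility.

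Section 2 collects notation and known facts. Section 3 derives the restrictions that monotonicity imposes. Section 4 gives the main construction, which is applied to the classification in Section 5 and to complexity in Section 6. Section 7 concludes the paper.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones, $e_i$ for the unit vectors, $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\operatorname{ri}$ for the relative interior. A set $S$ is *closed in* $X$ if $S\cap X$ is relatively closed in $X$.

Throughout, $d=m-1$, and $m\ge3$ unless stated otherwise. A *$d$-form* is a polynomial mapping whose components are homogeneous of degree $d$. The $d$-forms $F:\mathbb R^n\to\mathbb R^n$ are exactly the mappings
$$F_i(x)=(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$$
with $\mathcal A$ in the space $\mathbb R^{[m,n]}$ of tensors of order $m$ and dimension $n$.

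A mapping $F$ is monotone on a convex set if $(x-y)^{\rm T}(F(x)-F(y))\ge0$ on that set. This holds if the Jacobian satisfies $h^{\rm T}JF(x)h\ge0$ for all $h$ and all $x$ in the set. On $\mathbb R^n_+$ the converse is also true.

Let $K$ be a pointed polyhedral cone with dual cone $K^*$. The problem $\mathrm{CP}(F,K,q)$ asks for $x$ with
$$x\in K,\qquad F(x)+q\in K^*,\qquad x^{\rm T}(F(x)+q)=0.$$
A point satisfying the first two conditions is *feasible*.

**Definition 2.1.** (a) A tensor $\mathcal A$ has the *$Q_0$-property* if $\mathrm{TCP}(\mathcal A,q)$ is solvable whenever it is feasible.

(b) A pair $(S,T)$ of subsets of $\mathbb R^k$ is *$m$-realizable* if there are $n$, a monotone $\mathcal A\in\mathbb R^{[m,n]}$ and an affine mapping $q:\mathbb R^k\to\mathbb R^n$ such that
$$S=\{t\mid \mathrm{TCP}(\mathcal A,q(t))\text{ is solvable}\},\qquad T=\{t\mid \mathrm{TCP}(\mathcal A,q(t))\text{ is feasible}\}.$$

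**Remark 2.2.** If $(S_1,T_1)$ and $(S_2,T_2)$ are $m$-realizable, the direct sum of the two problems realizes $(S_1\cap S_2,T_1\cap T_2)$.

A pair may also be realized over any pointed polyhedral cone $K$ on which the $d$-form $F$ is monotone. Write $K=B\mathbb R^n_+$, where $B$ has no zero column, and define $\mathcal Ax^{m-1}=B^{\rm T}F(Bx)$. Then $\mathcal A$ is monotone. A point $x\ge0$ is feasible for (solves) $\mathrm{TCP}(\mathcal A,B^{\rm T}q)$ if and only if $Bx$ is feasible for (solves) $\mathrm{CP}(F,K,q)$. Moreover, $Bx\ne0$ for nonzero $x\ge0$.

Monotone tensors are copositive. Hence [7, Corollary 7.3] and Remark 2.2 give the following.

**Proposition 2.3.** *Let the $d$-form $F$ be monotone on a pointed polyhedral cone $K$. If $u^{\rm T}q>0$ for every nonzero solution $u$ of $\mathrm{CP}(F,K,0)$, then $\mathrm{CP}(F,K,q)$ is solvable.*

Let $F(x)=\mathcal Ax^{m-1}$. We call $x\ge0$ an *exceptional element* for $q$ if, for some $\mu>0$,
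$$F(x)+q+\mu x\ge0,\qquad x^{\rm T}(F(x)+q+\mu x)=0. \tag{2.1}$$
If $\mathcal A$ is monotone and $x\ge 0$ satisfies (2.1) with $\mu\ge0$, then, as in [20, (3.5)],
$$(F(y)+q)^{\rm T}(x-y)\le(F(x)+q)^{\rm T}(x-y)\le\mu\|x\|(\|y\|-\|x\|),\qquad\forall\,y\ge0. \tag{2.2}$$

**Lemma 2.4.** *If $\mathrm{TCP}(\mathcal A,q)$ is unsolvable, there are exceptional elements of arbitrarily large norm. If $\mathcal A$ is monotone, no exceptional element has larger norm than a solution.*

*Proof.* The first statement is the theorem of Isac, Bulavski and Kalashnikov [10]. For the second, the left-hand side of (2.2) is nonnegative when $y$ is a solution. □

We use three standard facts about semialgebraic sets [4]. Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. A semialgebraic function of one variable is $C^1$ outside a finite set. A closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities [4, Theorem 2.7.2].

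## 3 Solvable right-hand sides of monotone TCPs

We first show that feasibility for all $q\in\mathbb R^n$ cannot be weakened even to feasibility on a closed half-space. As in Megiddo's example [12], the cause is a convex constraint without a Slater point.

**Example 3.1.** Let
$$F(x)=\big((x_1+x_2)^d+d\,x_3x_1^{d-1},\ (x_1+x_2)^d,\ -x_1^d\big)^{\rm T}.$$
For $x\ge0$,
$$h^{\rm T}JF(x)h=d(x_1+x_2)^{d-1}(h_1+h_2)^2+d(d-1)x_3x_1^{d-2}h_1^2\ge0.$$
The TCP is feasible whenever $q_3\ge0$: take $x=(0,s,0)^{\rm T}$ with $s$ large. For $q=(-1,0,0)^{\rm T}$, every feasible point has $x_1=0$ and $x_2\ge1$. Then $x_2(F_2(x)+q_2)>0$, so there is no solution.

For a monotone tensor $\mathcal A$ and $F(x)=\mathcal Ax^{m-1}$, let $U$ be the solution set of $\mathrm{TCP}(\mathcal A,0)$. Define the subspace
$$W=\{u\in\mathbb R^n\mid (JF(x)+JF(x)^{\rm T})u=0,\ \forall\,x\in\mathbb R^n\}.$$

**Lemma 3.2.** *Let $\mathcal A$ be monotone. For $u\ge0$, the following are equivalent:*

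(a) $u\in U$;

(b) $u^{\rm T}F(x)\le0$ *for all* $x\ge0$;

(c) $u\in W$.

*In this case $F(u)=0$, and $u^{\rm T}F$ is invariant under translations along $u$. If in addition $x\ge0$ and $u^{\rm T}F(x)=0$, then $F(x+su)=F(x)$ for all $s\in\mathbb R$.*

*Proof.* Assume (a). Then $su\in U$ for $s>0$, and (2.2) with $\mu=0$ gives $F(x)^{\rm T}(su-x)\le0$ for all $x\ge0$. Letting $s\to\infty$ yields (b).

Assume (b). For $x\ge0$, the polynomial $s\mapsto u^{\rm T}F(x+su)$ is nondecreasing and bounded above on $[0,\infty)$, so it is constant. Thus $u^{\rm T}JF(x)u=0$. The matrix $JF(x)+JF(x)^{\rm T}$ is positive semidefinite, so it annihilates $u$. This polynomial identity extends from $\mathbb R^n_+$ to $\mathbb R^n$, which gives (c).

Assume (c), and put $g=-u^{\rm T}F$. Then $\nabla g(x)=JF(x)u$ and $u^{\rm T}\nabla g(x)=0$. Hence $g$ and $\nabla g$ are invariant along $u$, and
$$F(x+su)=F(x)+s\nabla g(x). \tag{3.1}$$
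Since $d\ge2$, we have $\nabla g(0)=0$. So $F(u)=0$, and (a) follows.

Finally, let $x\ge0$ and $g(x)=0$. By (3.1), $JF(x)+s\nabla^2g(x)$ is positive semidefinite for all $s\ge0$. Hence so is $\nabla^2g(x)$. Euler's identity gives $x^{\rm T}\nabla^2g(x)x=d(d-1)g(x)=0$. Therefore $(d-1)\nabla g(x)=\nabla^2g(x)x=0$, and (3.1) completes the proof. □

It follows that $U=\mathbb R^n_+\cap W$ and $U^*=\mathbb R^n_++W^\perp$ are polyhedral. The next proof shortens a solution along a recession direction, a device familiar from Frank–Wolfe type theorems (see, e.g., [3]).

**Theorem 3.3.** *Let $\mathcal A$ be monotone, and let $\Phi$ be a nonempty face of $U^*$.*

(a) *Every feasible right-hand side belongs to $U^*$.*

(b) *For each compact $X\subseteq\operatorname{ri}\Phi$, there is an $R$ such that every solvable $q\in X$ has a solution of norm at most $R$.*

(c) *The set of solvable right-hand sides is closed in $\operatorname{ri}\Phi$.*

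*Proof.* If $x$ is feasible and $u\in U$, then $u^{\rm T}q\ge-u^{\rm T}F(x)\ge0$. This proves (a).

Suppose that (b) fails. Then there are $q^j\in X$ with least-norm solutions $x^j$ such that $\|x^j\|\to\infty$, $q^j\to q\in X$ and $x^j/\|x^j\|\to u$. Apply (2.2) with $\mu=0$, divide by $\|x^j\|$ and pass to the limit. This gives
$$u^{\rm T}(F(y)+q)\le0,\qquad\forall\,y\ge0.$$
Scaling $y$ shows that $u$ satisfies Lemma 3.2(b), so $u\in U$. Taking $y=0$ then shows that $u^{\rm T}q=0$.

The linear function $u^{\rm T}(\cdot)$ is nonnegative on $\Phi$ and vanishes at a relative interior point, so it vanishes on $\Phi$. Consequently,
$$0\le u^{\rm T}(F(x^j)+q^j)=u^{\rm T}F(x^j)\le0.$$
By Lemma 3.2, $F(x^j-u)=F(x^j)$. For large $j$ we have $0\le x^j-u\le x^j$. Thus $x^j-u$ is a solution of smaller norm, a contradiction.

For (c), apply (b) to a convergent sequence together with its limit, and take an accumulation point of the bounded solutions. □

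The dimension in Example 3.1 is the smallest possible.

**Theorem 3.4.** *Let $m\ge2$. Every monotone tensor in $\mathbb R^{[m,n]}$ has the $Q_0$-property if and only if $m=2$ or $n\le2$.*

*Proof.* The case $m=2$ is [5, Theorem 3.1.2]. Let $m\ge3$. Adding zero direct summands preserves a failure of the $Q_0$-property. In view of Example 3.1, it remains to treat $n=2$.

Suppose that $q$ has a feasible point $x$ but no solution. By Proposition 2.3 and Theorem 3.3(a), some nonzero $u\in U$ satisfies $u^{\rm T}q=0$. Feasibility and Lemma 3.2(b) give $u^{\rm T}F(x)=0$. Choose $\ell\ne0$ orthogonal to $u$. By Lemma 3.2, $u^{\rm T}F(y)=\gamma(\ell^{\rm T}y)^d$ for a constant $\gamma$.

If $\gamma\ne0$, then $x$ is a multiple of $u$. Hence $F(x)=0$ and $q\ge0$, so $0$ is a solution.

If $\gamma=0$, then $F(y)+q=\varphi(y)\ell$ for a continuous scalar function $\varphi$. A zero of $\varphi$ on the segment $[0,x]$ is a solution. If there is no such zero, then $q$ is a positive multiple of $F(x)+q\ge0$, and $0$ is a solution. Each case is a contradiction. □

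## 4 Monotone TCPs with side constraints

This section shows that arbitrary inequalities given by $d$-forms, convex or not, can be built into a monotone problem.

**Definition 4.1.** A $d$-form $G:\mathbb R^N\to\mathbb R^N$ is *definite* on a pointed polyhedral cone $C$ if $h^{\rm T}JG(v)h>0$ for all $v\in C\setminus\{0\}$ and all $h\ne0$.

Such a $G$ is strictly monotone on $C$. By Euler's identity and compactness, $v^{\rm T}G(v)\ge c\|v\|^{m}$ on $C$ for some $c>0$. By Proposition 2.3, $\mathrm{CP}(G,C,q)$ therefore has exactly one solution, which we denote by $v_G(q)$. The mapping $v_G$ is semialgebraic. It has a closed graph and satisfies $c\|v_G(q)\|^d\le\|q\|$, so it is continuous.

**Lemma 4.2.** *Let $o\ge0$ and $e^{\rm T}o\le1$. With $\sigma=e^{\rm T}v$, define*
$$G_o(v)=\sigma^{d-1}\big(v+(m\sigma-o^{\rm T}v)e\big).$$
*For all $v\ge0$ and all $h$, we have $G_o(v)\ge0$ and $h^{\rm T}JG_o(v)h\ge\frac34\sigma^{d-1}\|h\|^2$.*

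*Proof.* Nonnegativity is clear. By homogeneity we may take $\sigma=1$. Then
$$JG_o(v)=I-eo^{\rm T}+\big[(d-1)(v-(o^{\rm T}v)e)+dm\,e\big]e^{\rm T}. \tag{4.1}$$
Since $\|o\|,\|v\|\le1$ and $dm-d+1>d^2$,
$$h^{\rm T}JG_o(v)h\ge\|h\|^2-d\|h\||e^{\rm T}h|+d^2(e^{\rm T}h)^2\ge\tfrac34\|h\|^2.\qquad\square$$

We write $G_0$ for the case $o=0$. The next lemma extends a definite form to a larger cone while prescribing the new components on the old cone.

**Lemma 4.3.** *Let $G$ be definite on $C\subseteq\mathbb R^N$, and let $p:\mathbb R^N\to\mathbb R^r$ be any $d$-form. There is a $d$-form $\hat G$, definite on $C\times\mathbb R^r_+$, such that*
$$\hat G(v,0)=(G(v),p(v)),\qquad \hat G(v,w)-\hat G(v,0)\in C^*\times\mathbb R^r_+ \tag{4.2}$$
*for all $v\in C$ and $w\ge0$.*

*Proof.* Choose $\ell$ with $\ell^{\rm T}v\ge\|v\|$ on $C$. Write $\lambda=\ell^{\rm T}v$ and $\omega=e^{\rm T}w$. Choose $c\in(0,1]$ such that $h^{\rm T}JG(v)h\ge c\lambda^{d-1}\|h\|^2$ on $C$, and take
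$$\Gamma\ge dr(1+\|\ell\|)+\max_{\|v\|\le1}\|Jp(v)\|,\qquad \kappa\ge4^d\Gamma^2/c. \tag{4.3}$$
Define
$$\hat G(v,w)=\begin{pmatrix}G(v)+\omega^{d-1}(v+\lambda\ell)\\ p(v)+\kappa\lambda^{d-1}w+\kappa^{d+2}G_0(w)\end{pmatrix}.$$
For $v,v'\in C$ we have $(v')^{\rm T}v+(\ell^{\rm T}v')(\ell^{\rm T}v)\ge0$. So $v+\lambda\ell\in C^*$, and (4.2) holds.

To prove definiteness, normalize $\lambda+\omega=1$ and take a direction $(h,h')\in\mathbb R^N\times\mathbb R^r$. The mixed terms in the quadratic form of $J\hat G$ are
$$(d-1)\omega^{d-2}(e^{\rm T}h')\,h^{\rm T}(v+\lambda\ell)+(h')^{\rm T}Jp(v)h+\kappa(d-1)\lambda^{d-2}(\ell^{\rm T}h)(w^{\rm T}h').$$
Hence, with $c_1=2^{1-d}c$, the quadratic form is at least
$$c_1\|h\|^2-\Gamma(1+\kappa\omega)\|h\|\|h'\|+\big(\kappa\lambda^{d-1}+\tfrac34\kappa^{d+2}\omega^{d-1}\big)\|h'\|^2.$$
This is positive for $(h,h')\ne0$ provided that
$$\kappa\lambda^{d-1}+\tfrac34\kappa^{d+2}\omega^{d-1}>\frac{\Gamma^2(1+\kappa\omega)^2}{4c_1}. \tag{4.4}$$
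If $\kappa\omega\le1$, then $\lambda\ge\frac12$. The left-hand side is then at least $2^{1-d}\kappa$, and the right-hand side is at most $\Gamma^2/c_1$. If $\kappa\omega\ge1$, the left-hand side is at least $\frac34\kappa^3$, and the right-hand side is at most $\Gamma^2\kappa^2/c_1$. In both cases (4.3) implies (4.4). □

We now force $w=0$ by a multiplier. For $d=2$ and $r=1$, the term that we add is the mapping $(2x_1x_2,-x_1^2)$ of [20, Example 3.2].

**Theorem 4.4.** *Let $G$, $C$ and $p$ be as in Lemma 4.3. There is a $d$-form $F$, monotone on $K=C\times\mathbb R^r_+\times\mathbb R_+$, such that the following hold for $\mathrm{CP}(F,K,(q,b,\alpha))$, for all $q\in\mathbb R^N$ and $b\in\mathbb R^r$.*

(a) *It is infeasible if $\alpha<0$, and solvable if $\alpha>0$.*

(b) *If $\alpha=0$, it is feasible if and only if $p(v)+b\ge0$ for some feasible point $v$ of $\mathrm{CP}(G,C,q)$.*

(c) *If $\alpha=0$, it is solvable if and only if $p(v_G(q))+b\ge0$.*

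*Proof.* With $w^{[d-1]}$ denoting the componentwise power, put
$$F(v,w,\eta)=\big(\hat G(v,w),0\big)+\Big(0,\ d\eta\,w^{[d-1]},\ -\sum_{i=1}^rw_i^d\Big).$$
In a direction with $w$-component $h'$, the Jacobian of the second summand has the quadratic form $d(d-1)\eta\sum_iw_i^{d-2}(h_i')^2\ge0$. So $F$ is monotone on $K$.

The last component of $F$ excludes feasibility when $\alpha<0$, and forces $w=0$ when $\alpha=0$. Since $F(v,0,\eta)=(G(v),p(v),0)$, we obtain (b) and (c). In particular, the solutions of $\mathrm{CP}(F,K,0)$ are the points $(0,0,\eta)$ with $\eta\ge0$. Proposition 2.3 now gives solvability when $\alpha>0$. □

We call $p(v)+b\ge0$ the *side constraints*. They may include equations, written as pairs of inequalities.

**Remark 4.5.** Suppose that $C$ is an orthant, that $G$ and $p$ are rational, and that
$$h^{\rm T}JG(v)h\ge\tfrac12(e^{\rm T}v)^{d-1}\|h\|^2,\qquad\forall\,v\ge0,\ \forall\,h. \tag{4.5}$$
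Then we may take $\ell=e$, $c=\frac12$, and integers $\Gamma,\kappa$ of polynomial bit size in (4.3). For fixed $m$, the monotone tensor of Theorem 4.4 is therefore computable in polynomial time.

## 5 Classification of the solvable and feasible sets

The side constraints have fixed degree, but the sets to be realized do not, and the parameter $t$ is unbounded. We handle both difficulties by letting a definite problem evaluate functions of $t$.

**Definition 5.1.** An *encoding* consists of a $d$-form $G$ definite on a cone $C$, a linear form $\sigma$ positive on $C\setminus\{0\}$, a $d$-form $p$, and affine mappings $q(t)$ and $b(t)$ on $\mathbb R^k$. We require that $v(t):=v_G(q(t))$ is nonzero and that
$$\{v\in C\mid p(v)+b(t)\ge0\}=\{v(t)\},\qquad\forall\,t\in\mathbb R^k. \tag{5.1}$$
The encoding *computes* $f:\mathbb R^k\to\mathbb R$ if $f(t)=L(v(t))/\sigma(v(t))$ for some linear form $L$.

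Let $\zeta$ be the semialgebraic homeomorphism from $\mathbb R^k$ onto the open unit ball whose inverse is
$$z\mapsto\frac{2z}{(d-1)(1-\|z\|^2)}.$$
Let $\mathscr R$ be the smallest algebra of real functions on $\mathbb R^k$ that contains the constants and the components of $\zeta$, and is closed under $f\mapsto f_+$.

**Lemma 5.2.** *Any finitely many functions in $\mathscr R$ are computed by a single encoding.*

*Proof.* We first compute $\zeta$. Choose a polytope $D\subseteq\mathbb R^k$ that contains the unit ball and on which $\|z\|^2\le d/(d-1)$. Define
$$C=\{(\sigma,z)\mid\sigma\ge0,\ z\in\sigma D\},\qquad G(\sigma,z)=\Big(\sigma^{d-2}(\sigma^2-\|z\|^2),\ \frac{2\sigma^{d-1}z}{d-1}\Big).$$
At $\sigma=1$, the quadratic form of $JG$ in the direction $(h_0,h)$ is
$$\big(d-(d-2)\|z\|^2\big)h_0^2+\frac{2}{d-1}\|h\|^2.$$
So $G$ is definite on $C$. Put $q(t)=-(1,t)$. The equation $G(v)+q(t)=0$ has exactly one solution in $C$, given by
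$$\sigma=(1-\|\zeta(t)\|^2)^{-1/d},\qquad z=\sigma\zeta(t).$$
This point is $v(t)$, and the equation itself provides (5.1). The encoding computes the constants and the components of $\zeta$.

The functions computed by an encoding form a linear space, and products are linear combinations of squares. It therefore suffices to enlarge an encoding that computes $f$ through $L$ so that it also computes $f^2$ or $f_+$.

Put $\varphi=L^2$ in the first case and $\varphi=\sigma L$ in the second. With a new scalar variable $s$, define
$$C'=\{(v,s)\mid v\in C,\ 0\le s\le\varepsilon\sigma(v)\},\qquad G'(v,s)=\big(G(v),\ \sigma^{d-2}(\sigma s-\varepsilon^2\varphi(v))\big),$$
and $q'(t)=(q(t),0)$. On the compact slice $\sigma=1$ of $C'$, we have $JG'=\operatorname{diag}(JG(v),1)+O(\varepsilon)$ uniformly. Hence, for small $\varepsilon>0$, the form $G'$ is definite on $C'$, and $\varepsilon|\varphi|\le\sigma^2$ on $C$.

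Let $s(t)=\varepsilon^2\varphi(v(t))_+/\sigma(v(t))$. The point $(v(t),s(t))$ lies in $C'$ and solves the complementarity problem over the larger cone $C\times\mathbb R_+$. It therefore solves $\mathrm{CP}(G',C',q'(t))$. The linear form $s/\varepsilon^2$ computes $f^2$ or $f_+$, respectively, and the earlier functions are still computed.

To retain (5.1), add the equation $\sigma^{d-2}(\sigma s-\varepsilon^2L^2)=0$ in the first case. In the second case add
$$\sigma^{d-1}(s-\varepsilon^2L)\ge0,\qquad\sigma^{d-2}s(s-\varepsilon^2L)=0.$$
Together with $v=v(t)$ and $s\ge0$, these conditions say exactly that $s=s(t)$. □

**Lemma 5.3.** *For every semialgebraic $E\subseteq\mathbb R^k$, there are a polynomial matrix $M(z)$ and a polynomial vector $a(z)$, with $a_1\equiv1$, such that*
$$E=\{z\mid M(z)y\ge a(z)\text{ for some }y\ge0\}.$$
*Proof.* First ignore the condition on $a_1$. The set $\{f\ge0\}$ is represented by $0\cdot y\ge-f(z)$. Intersections are represented by block diagonal systems. By Farkas' lemma, the complement of the set represented by $(M,a)$ is represented by
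$$-M(z)^{\rm T}y'\ge0,\qquad a(z)^{\rm T}y'\ge1,\qquad y'\ge0.$$
Thus all semialgebraic sets are represented. Finally, add a new variable $y_0$ and a first row $y_0\ge1$. □

**Lemma 5.4.** *Let $S\subseteq T\subseteq\mathbb R^k$ be semialgebraic with $S$ closed, and let $\alpha:\mathbb R^k\to\mathbb R$ be affine. Then the pair*
$$\Big(\{\alpha>0\}\cup(\{\alpha=0\}\cap S),\ \ \{\alpha>0\}\cup(\{\alpha=0\}\cap T)\Big)$$
*is $m$-realizable.*

*Proof.* Write the closure of $\zeta(S)$ as $\bigcup_i\bigcap_j\{f_{ij}\ge0\}$ with finitely many polynomials $f_{ij}$. Since $S$ is closed, this closure meets the open unit ball in $\zeta(S)$. Hence
$$\rho(t)=\prod_i\sum_j\big(-f_{ij}(\zeta(t))\big)_+$$
is a nonnegative function in $\mathscr R$ with zero set $S$. Let $(M,a)$ represent $\zeta(T)$ as in Lemma 5.3, where $M$ has $r$ columns.

By Lemma 5.2, some encoding computes all entries of $M(\zeta(t))$ and of $\rho(t)a(\zeta(t))$. Collect the corresponding linear forms in a matrix $\hat M(v)$ and a vector $\hat a(v)$.

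Apply Lemma 4.3 to the form $G$ of this encoding, with the zero mapping as the prescribed new components. We obtain a form $\hat G(v,y)$ definite on $C\times\mathbb R^r_+$. By (4.2), for the right-hand side $(q(t),0)$, its solution is $(v(t),0)$, and *every* point $(v(t),y)$ with $y\ge0$ is feasible.

Now apply Theorem 4.4 to $\hat G$, with last right-hand side $\alpha(t)$ and the side constraints
$$p(v)+b(t)\ge0,\qquad\sigma(v)^{d-2}\big(\hat M(v)y-\sigma(v)\hat a(v)\big)\ge0.$$
By (5.1), on $C\times\mathbb R^r_+$ they are equivalent to
$$v=v(t),\qquad M(\zeta(t))\,\frac{y}{\sigma(v(t))}\ge\rho(t)\,a(\zeta(t)).$$
Since $a_1\equiv1$, the solution $(v(t),0)$ satisfies them if and only if $\rho(t)=0$, that is, $t\in S$. Some feasible point satisfies them if and only if $\rho(t)=0$ or $\zeta(t)\in\zeta(T)$, that is, $t\in T$. Theorem 4.4 and Remark 2.2 give the result. □

We can now prove the main theorem.

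**Theorem 5.5.** *Let $m\ge3$. A pair $(S,T)$ of subsets of $\mathbb R^k$ is $m$-realizable if and only if*

(a) *$S$ and $T$ are semialgebraic and $S\subseteq T$; and*

(b) *there is a polyhedron $P\supseteq T$ such that $S$ is closed in $\operatorname{ri}\Psi$ for every nonempty face $\Psi$ of $P$, including $P$ itself.*

*Proof.* Suppose that $\mathcal A$ and $q(\cdot)$ realize $(S,T)$. Then (a) is clear. By Theorem 3.3(a), the polyhedron $P=q^{-1}(U^*)$ contains $T$. For a nonempty face $\Psi$ of $P$, the set $q(\operatorname{ri}\Psi)$ is a relatively open convex subset of $U^*$. It therefore lies in the relative interior of a single face of $U^*$ [17, Theorems 6.6 and 18.2]. Theorem 3.3(c) gives (b).

Conversely, assume (a) and (b). For an affine function $\beta$, the one-dimensional zero tensor with right-hand side $\beta(t)$ realizes $(\{\beta\ge0\},\{\beta\ge0\})$. By Remark 2.2, $(P,P)$ is $m$-realizable.

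For each nonempty face $\Psi$, choose an affine function $\alpha_\Psi$ that is nonnegative on $P$ and satisfies $\Psi=P\cap\{\alpha_\Psi=0\}$. Put
$$S_\Psi=(S\cap\operatorname{ri}\Psi)\cup(\Psi\setminus\operatorname{ri}\Psi),\qquad T_\Psi=(T\cap\operatorname{ri}\Psi)\cup(\Psi\setminus\operatorname{ri}\Psi).$$
By (b), $S_\Psi$ is closed. Apply Lemma 5.4 to $S_\Psi$, $T_\Psi$ and $\alpha_\Psi$. The resulting family is solvable on all of $P\setminus\operatorname{ri}\Psi$. At $t\in\operatorname{ri}\Psi$, it is solvable exactly when $t\in S$, and feasible exactly when $t\in T$.

The finitely many sets $\operatorname{ri}\Psi$ partition $P$. Hence the direct sum of these families and the family for $(P,P)$ realizes $(S,T)$. □

**Corollary 5.6.** *Let $m\ge3$.*

(a) *The pair $(\emptyset,T)$ is $m$-realizable for every semialgebraic $T$.*

(b) *The pair $(S,\mathbb R^k)$ is $m$-realizable if and only if $S$ is closed and semialgebraic.*

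*Proof.* Take $P=\mathbb R^k$. In (b) this is the only possible choice. □

**Example 5.7.** In $\mathbb R^2$, a closed disc, a circle and an open square all occur as solvable parameter sets. An open disc does not, for any order and dimension. Indeed, a polyhedron containing the disc has a point of the boundary circle in its interior, which violates Theorem 5.5(b). For comparison, when $m=2$ the realizable pairs are just the pairs $(P,P)$ with $P$ a polyhedron.

## 6 Complexity analysis

In this section $m\ge3$ is fixed, the data are rational, and the input tensor is promised to be monotone. All our reductions produce monotone tensors. For $m=3$ the promise can be checked in polynomial time, since it amounts to positive semidefiniteness of $JF(e_1),\dots,JF(e_n)$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of an existential sentence over $\mathbb R$. It contains NP. The class $\forall\mathbb R$ consists of the complements of these problems. PosSLP asks whether the integer computed from $1$ by a given straight-line program with operations $+,-,\times$ is positive [1]. We need the following known facts.

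**Proposition 6.1.** (a) *Real solvability of systems of quadratic equations with integer coefficients is $\exists\mathbb R$-complete.*

(b) *Nonnegativity of homogeneous integer polynomials of degree $10$ is $\forall\mathbb R$-complete.*

(c) *Fix a degree bound. There is a polynomial $\chi$ such that, if $E\subseteq\mathbb R$ is defined by a prenex formula of length $L$ with at most two quantifier blocks and integer polynomials within that bound, then every boundary point of $E$ has absolute value less than $2^{2^{\chi(L)}}$.*

Part (a) follows from the case of one quartic equation [18, Proposition 2.1] by introducing variables for products. By [18, Proposition 2.6], deciding whether a polynomial of degree at most $9$ takes a negative value is $\exists\mathbb R$-complete. Homogenization to degree $10$ gives (b). Part (c) follows from the bit size bounds for quantifier elimination [2, Theorem 14.16] and Cauchy's bound on roots. By repeated squaring, the number $2^{2^{\chi(L)}}$ can be defined by polynomially many quadratic equations.

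**Theorem 6.2.** *Feasibility of monotone TCPs of order $m$ is $\exists\mathbb R$-complete. Hardness holds even for instances that have no solution.*

*Proof.* Membership is clear. Given quadratic polynomials $f_j$ on $\mathbb R^k$, take $G=G_0$ in the variables $v=(v_0,v',v'')\in\mathbb R^{1+2k}_+$, and take $q=0$. Every $v\ge0$ is feasible, and $v_G(0)=0$. Apply Theorem 4.4 and Remark 4.5 with $\alpha=0$ and the side constraints
$$v_0^d=1,\qquad v_0^d\,f_j\big((v'-v'')/v_0\big)=0\quad\text{for all }j.$$
Their left-hand sides are $d$-forms. The resulting TCP is feasible if and only if the $f_j$ have a common zero. It is unsolvable, because $v=0$ violates $v_0^d=1$. □

**Theorem 6.3.** *Solvability of monotone TCPs of order $m$ belongs to $\exists\mathbb R\cap\forall\mathbb R$ and is PosSLP-hard.*

*Proof.* Membership in $\exists\mathbb R$ is clear. Apply Proposition 6.1(c) to the set of $R\ge0$ for which there is a solution of norm at most $R$. It gives a number $R_0$, defined by repeated squaring, such that a solvable instance has a solution of norm at most $R_0$. By Lemma 2.4, the instance is unsolvable if and only if it has an exceptional element of norm greater than $R_0$. This is an existential sentence of polynomial length, so solvability is in $\forall\mathbb R$.

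For hardness, take a program computing an integer $Z$, and append a step computing $Z-1$. Store each value as a fraction with positive denominator, using the usual rules for fractions. Multiply every new numerator and denominator by $\varepsilon>0$. This yields a recursion
$$z_1=z_2=\varepsilon,\qquad z_j=\varepsilon\varphi_j(z_1,\dots,z_{j-1})\quad(3\le j\le s),$$
where each $\varphi_j$ is a sum of at most two signed quadratic monomials. Listing the final numerator last, we have $z_s\ge0$ if and only if $Z>0$.

Let $N=2s$, $c_j=e_{2j-1}-e_{2j}\in\mathbb R^N$ and $\sigma=e^{\rm T}v$. Regard $\varphi_j$ as a quadratic form in $v$ by substituting $c_i^{\rm T}v$ for $z_i$, and put $\varphi_1=\varphi_2=\sigma^2$. Define
$$G(v)=G_0(v)-\frac\varepsilon2\,\sigma^{d-2}\sum_{j=1}^s\varphi_j(v)c_j.$$
By Lemma 4.2, we can compute a rational $\varepsilon\le1/(2N)$ of polynomial bit size for which (4.5) holds. By induction, $|z_j|\le1/N$.

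The point $v=e/N+\frac12\sum_jz_jc_j$ is therefore positive. It satisfies $\sigma=1$, $c_j^{\rm T}v=z_j$ and $G(v)=(m+1/N)e$. Thus $v=v_G(q)$ for $q=-(m+1/N)e$. Theorem 4.4, with $\alpha=0$ and the side constraint $\sigma^{d-1}c_s^{\rm T}v\ge0$, gives a monotone TCP that is solvable if and only if $Z>0$. □

The $Q_0$-property involves all right-hand sides, so we can no longer use $q$ to prescribe a computation. Instead, we make a given polynomial appear as a Lagrange multiplier. The property in the next lemma is a nonlinear analogue of solvability by a single linear program, studied by Mangasarian [11]. The sign conditions on principal subsystems in its proof are analogous to those of Pang and Chandrasekaran [15].

**Lemma 6.4.** *Given a homogeneous integer polynomial $f$ of degree $10$ on $\mathbb R^k$, one can construct in polynomial time a rational $d$-form $G$ satisfying (4.5) on an orthant $C$, and a rational scalar $d$-form $\psi$, with the following property. We have $f\ge0$ on $\mathbb R^k$ if and only if, for every $q$, the point $v_G(q)$ minimizes $\psi$ over the feasible points of $\mathrm{CP}(G,C,q)$.*

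*Proof.* **Step 1: the construction.** Let $\mathcal I$ be the set of nonempty words over $[k]$ of length at most $10$. Write $f(z)=\sum_{|I|=10}f_Iz_{i_1}\cdots z_{i_{10}}$, where $I=i_1\cdots i_{10}$. Put $N=2(k+|\mathcal I|)$ and $C=\mathbb R^{N+1}_+$, with coordinates $v_0,\dots,v_N$.

Split the indices $1,\dots,N$ into pairs $\{j,j'\}$, and label the vectors $e_j-e_{j'}$ as $a_i$ $(i\in[k])$ and $c_I$ $(I\in\mathcal I)$. They have squared norm $2$, and they are orthogonal to each other, to $e$ and to $e_0$. For the empty word put $c_\emptyset=e_0$. With $o=(e-e_0)/N$ and $\sigma=e^{\rm T}v$, define
$$G(v)=G_o(v)-\frac\varepsilon2\,\sigma^{d-2}\sum_{Ii\in\mathcal I}(c_I^{\rm T}v)(a_i^{\rm T}v)\,c_{Ii},\qquad \psi(v)=m\sigma^d+\varepsilon\sigma^{d-1}\sum_{|I|=10}f_I\,c_I^{\rm T}v.$$
Here $Ii$ is the possibly empty word $I$ followed by the letter $i$.

Let $\delta=1/(16N^2)$. By bounding coefficients, compute a rational $\varepsilon>0$ of polynomial bit size such that, for $v\ge0$ with $\sigma=1$,
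$$\|JG(v)-JG_o(v)\|\le\delta,\qquad\|\nabla\psi(v)-dm\,e\|\le\delta. \tag{6.1}$$
Then (4.5) holds by Lemma 4.2.

For a nonzero $v\ge0$ with support $B$, let $\lambda=\lambda(v)$ be the vector that vanishes outside $B$ and satisfies
$$(JG(v)^{\rm T}\lambda)_B=(\nabla\psi(v))_B. \tag{6.2}$$
It exists and is unique by (4.5). It is unchanged when $v$ is scaled, so we assume $\sigma=1$ in Steps 2 and 3.

**Step 2: only one multiplier can be negative.** Put
$$\tau=\frac{1-\sum_{i\in B}o_i}{|B|},\qquad\bar\lambda_B=\frac{m}{m+\tau}(o_B+\tau e_B),\qquad\bar\lambda_i=0\quad(i\notin B).$$
Substitution in (4.1) gives
$$(JG_o(v)^{\rm T}\bar\lambda)_B=\frac{m}{m+\tau}\big(\tau+(d-1)\tau+dm\big)e_B=dm\,e_B.$$
We have $\|\bar\lambda\|\le1$, and the inverse of $JG(v)_{BB}$ has norm at most $2$. Hence (6.1) gives
$$\|\lambda-\bar\lambda\|\le4\delta=\frac1{4N^2}.$$
For $i\in B\setminus\{0\}$, we have $\bar\lambda_i\ge1/(2N)$. If $0\in B$ and $B$ is not the full index set, then $\tau\ge1/N^2$, so $\bar\lambda_0\ge1/(2N^2)$. Therefore every component of $\lambda(v)$ is nonnegative, except possibly $\lambda_0(v)$ when $v>0$.

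**Step 3: the remaining multiplier.** Let $v>0$ and $h=JG(v)^{-1}e_0$. The identity $o^{\rm T}G=m\sigma^d$ gives $dm\,e^{\rm T}h=o^{\rm T}e_0=0$. Thus $JG(v)h=e_0$ reads
$$h+\frac{h_0}{N}e-\frac\varepsilon2\sum_{Ii\in\mathcal I}\big[(c_I^{\rm T}h)(a_i^{\rm T}v)+(c_I^{\rm T}v)(a_i^{\rm T}h)\big]c_{Ii}=e_0.$$
Taking inner products with $e_0$, $a_i$ and $c_{Ii}$ in turn, we obtain
$$h_0=\frac N{N+1},\qquad a_i^{\rm T}h=0,\qquad c_{Ii}^{\rm T}h=\varepsilon(a_i^{\rm T}v)(c_I^{\rm T}h).$$
By (6.2) and induction on the length of the word,
$$\lambda_0(v)=\lambda^{\rm T}JG(v)h=\nabla\psi(v)^{\rm T}h=\frac{N\varepsilon^{11}}{N+1}\,f(a_1^{\rm T}v,\dots,a_k^{\rm T}v). \tag{6.3}$$

**Step 4: the equivalence.** Suppose that $f(z)<0$. For small $\theta>0$, the point $v=(e+\theta\sum_iz_ia_i)/(N+1)$ is positive, and $\lambda_0(v)<0$ by (6.3). Put $q=-G(v)$, so that $v=v_G(q)$. The inverse function theorem gives a smooth curve $v(s)>0$ with $v(0)=v$ and $G(v(s))+q=se_0$. Its points are feasible for small $s\ge0$. The derivative of $\psi(v(s))$ at $0$ is $\lambda_0(v)<0$, so $v$ is not a minimizer.

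Conversely, suppose that $f\ge0$. Then $\lambda(v)\ge0$ for every nonzero $v\ge0$. Let $v'$ be feasible for $q$, and put $y=G(v')+q\ge0$. The path $v(s)=v_G(q-sy)$, $0\le s\le1$, is continuous and semialgebraic, and it joins $v_G(q)$ to $v'$.

After finitely many points are removed, $[0,1]$ splits into open intervals on which the path is $C^1$ with constant support $B$. If $B$ is empty, $\psi(v(s))$ is constant on the interval. Otherwise $G(v(s))_B=-q_B+sy_B$ there, and (6.2) gives
$$\frac{\rm d}{{\rm d}s}\psi(v(s))=\lambda(v(s))^{\rm T}JG(v(s))\dot v(s)=\lambda(v(s))^{\rm T}y\ge0.$$
Hence $\psi(v')\ge\psi(v_G(q))$. □

**Theorem 6.5.** *Deciding whether a monotone tensor of order $m$ has the $Q_0$-property is $\forall\mathbb R$-complete.*

*Proof.* For hardness, take $G$ and $\psi$ from Lemma 6.4, and apply Theorem 4.4 with $p=-\psi$. Feasibility and solvability agree whenever $\alpha\ne0$. For $\alpha=0$, feasibility means that $\psi(v)\le b$ at some feasible point $v$ for $q$, and solvability means that $\psi(v_G(q))\le b$. These conditions agree for all $(q,b)$ if and only if $v_G(q)$ always minimizes $\psi$, that is, if and only if $f\ge0$. Proposition 6.1(b) and Remark 4.5 give hardness.

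For membership, compute a rational basis of $W$ by linear algebra. For $\rho>0$, let $X_\rho$ be the set of $q$ with $\|q\|\le\rho$ for which there are $u\in U$ and $s\ge0$ such that
$$q-s\in W^\perp,\qquad u^{\rm T}s=0,\qquad\rho(u+s)\ge e.$$
Every nonempty face of $U^*=\mathbb R^n_++W^\perp$ is exposed by some $u\in U$. If $u$ has support $B$, this face is $\{s\ge0\mid s_B=0\}+W^\perp$. Its relative interior is obtained by requiring $s_i>0$ for $i\notin B$ [17, Corollary 6.6.2]. Since $u$ can be scaled, $X_\rho$ is obtained by requiring $s_i\ge1/\rho$ for $i\notin B$, intersecting with the ball of radius $\rho$, and taking the union over these supports $B$.

Thus the sets $X_\rho$ increase with $\rho$, and their union is $U^*$. Each is a finite union of compact sets, each lying in the relative interior of one face.

Apply Proposition 6.1(c) to the set of $\rho>0$ for which $X_\rho$ contains a feasible but unsolvable $q$. Together with Theorem 3.3(a), it gives a number $\rho_0$ such that $\mathcal A$ fails the $Q_0$-property if and only if $X_{\rho_0}$ contains such a $q$.

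Next consider the set of $R\ge0$ such that every solvable $q\in X_{\rho_0}$ has a solution of norm at most $R$. This set is upward closed, and it is nonempty by Theorem 3.3(b). Since $\rho_0$ is defined by repeated squaring, the set has a defining formula of polynomial length with two quantifier blocks. Proposition 6.1(c) gives an element $R_0$ of it, again defined by repeated squaring.

By Lemma 2.4, $\mathcal A$ fails the $Q_0$-property if and only if some $q\in X_{\rho_0}$ has both a feasible point and an exceptional element of norm greater than $R_0$. This is an existential sentence of polynomial length. □

## 7 Conclusions

For every order $m\ge3$ and unrestricted dimension, we have described all pairs of solvable and feasible parameter sets of affine families of monotone TCPs. Beyond semialgebraicity and inclusion, the only restriction is that solvability is a closed condition on each open face of a polyhedron containing the feasible set. The existence theorem of [20] therefore does not extend to individual feasible right-hand sides once $m,n\ge3$. Moreover, the monotone tensors for which it does extend admit no polynomial-time test unless $\mathrm P=\exists\mathbb R$.

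Our bounds do not determine the exact complexity of solvability, which lies between PosSLP and $\exists\mathbb R\cap\forall\mathbb R$. We have also not determined the least dimension needed to realize a given pair $(S,T)$.
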